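# The Importance of Being Scalar: Rank and Morse Index in Isoperimetric Problems Without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract** At a solution of a fixed endpoint isoperimetric problem with $m$ active constraints, the second variation associated with some multiplier is known to have Morse index at most $m$. We show that, for problems with one unknown function and $C^2$ integrands, $m$ can be replaced by the rank of the first variations of those constraints. No normality is assumed, and the same multiplier satisfies the Weierstrass condition. The result covers strong local minima and, with a local Weierstrass condition, weak local minima without corners. The bound is attained for every rank. With two or more unknown functions no bound in terms of the rank exists, even at weakly normal solutions.

**Keywords** Isoperimetric constraints · Second-order conditions · Normality · Morse index · Borsuk–Ulam theorem

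**Mathematics Subject Classification** 49K05 · 49K15 · 34B24

## 1 Introduction

This paper asks whether an isoperimetric constraint that is redundant to first order can force a minimizing arc to have an additional conjugate point, whichever multiplier is chosen. The answer depends on the number of unknown functions. It is no for one function and yes for two or more.

The question comes from the work of Becerril and Rosenblueth [1] on the fixed endpoint problem with isoperimetric inequalities and equalities. Assuming normality relative to a set $S_1$ determined by the multiplier, they prove that the second variation is nonnegative on the cone of critical directions. Their assumption allows the first variations of the active constraints to be dependent, and their example has one unknown function and two constraints with the same first variation. Their theorem implies that the Morse index of the second variation is at most the *rank* $\rho$ of these first variations, whatever their *number* $m$. We show that for scalar arcs this consequence needs no normality at all.

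Normality relative to $S_1$ is a strict Mangasarian–Fromovitz condition and makes the multiplier unique (see [2], and [3] for control problems). Without it, the literature offers three kinds of results. In the first, the multiplier depends on the critical direction [4]. In the second, one multiplier is kept under hypotheses on the rank of the constraints at all nearby points, or on the dimension of the span of the Hessians (see [5–7] and the recent paper [8]). Some hypothesis is needed there, since the ordinary Mangasarian–Fromovitz condition does not suffice [9]. The third kind, developed by Arutyunov [10, 11], is the closest to ours. It assumes no constraint qualification and gives a multiplier of index at most $m$. The refinements known to us, such as [12], still give bounds that grow with $m$ when $\rho$ is fixed. For scalar arcs, Theorem 2.3 below provides one multiplier that satisfies Arutyunov's estimate, the Weierstrass condition and the bound $\rho$ simultaneously.

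Several ideas in the proof come from elsewhere. The continuous choice of a multiplier for each direction, and the role of multiple eigenvalues as a topological obstruction, belong to Agrachev's theory of quadratic maps [13, 14]. Simplicity of eigenvalues is used in [15, 16] to obtain hidden convexity for families of matrices. Lemma 3.1 is a version, with needle variations, of Avakov's 2-regularity argument [17]. Lemma 3.3 rests on Amitsur's lemma on locally dependent operators (see [18]).

Section 2 recalls the known conditions and states the main result, which is proved in Section 3. Section 4 shows that the bound is sharp and that it fails for vector-valued arcs, and gives an application to quadratic integrals.

## 2 The Problem and Main Results

We use the notation of [1]. Let $T=[t_0,t_1]$ and $\xi_0,\xi_1\in\mathbb R^n$, and let $L,L_1,\dots,L_q$ be real $C^2$ functions on $T\times\mathbb R^n\times\mathbb R^n$. An *arc* is a piecewise $C^1$ map $x:T\to\mathbb R^n$. We write $\tilde x(t)=(t,x(t),\dot x(t))$ and
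$$I(x)=\int_T L(\tilde x(t))\,dt,\qquad I_\gamma(x)=b_\gamma+\int_T L_\gamma(\tilde x(t))\,dt\quad(\gamma=1,\dots,q),$$
where the $b_\gamma$ are constants. With $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, problem (P) is to minimize $I$ on
$$S=\{x:\ x(t_0)=\xi_0,\ x(t_1)=\xi_1,\ I_\alpha(x)\le0\ (\alpha\in R),\ I_\beta(x)=0\ (\beta\in Q)\}.$$

Let $Y$ be the space of arcs vanishing at $t_0$ and $t_1$, with the norm $\sup(|y|^2+|\dot y|^2)^{1/2}$. Fix $x_0\in S$. All variations are taken along $x_0$, which we omit from the notation. Thus $I'(y)$ is the first variation of $I$, and $I''(y,z)$ is the symmetric bilinear form of its second variation.

Let $I_a=\{\alpha\in R:I_\alpha(x_0)=0\}$. Let $m$ be the cardinality of $I_a\cup Q$, and let $\rho$ be the rank on $Y$ of the family $\{I'_\gamma:\gamma\in I_a\cup Q\}$. The subspace
$$\mathcal R_{S_0}=\{y\in Y: I'_\gamma(y)=0\ (\gamma\in I_a\cup Q)\}$$
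has codimension $\rho$. The *critical cone* is
$$C=\{y\in Y:\ I'(y)\le0,\ I'_\alpha(y)\le0\ (\alpha\in I_a),\ I'_\beta(y)=0\ (\beta\in Q)\}.$$

### 2.1 Normality and the Index

For $\lambda=(\lambda_0,\dots,\lambda_q)$, put $J_\lambda=\lambda_0I+\sum_1^q\lambda_\gamma I_\gamma$ and $F_\lambda=\lambda_0L+\sum_1^q\lambda_\gamma L_\gamma$. A *multiplier* is a nonzero $\lambda$ such that

i. $\lambda_0\ge0$, $\lambda_\alpha\ge0$ and $\lambda_\alpha I_\alpha(x_0)=0$ $(\alpha\in R)$;

ii. $J_\lambda'(y)=0$ for all $y\in Y$.

The arc $x_0$ is *weakly normal* if no multiplier has $\lambda_0=0$. Given a multiplier $\lambda$ with $\lambda_0=1$, the arc is *normal relative to* $S_1(\lambda)$ if the relations
$$\sum_1^q\mu_\gamma I'_\gamma=0\ \text{ on }Y,\qquad \mu_\alpha\ge0,\quad \mu_\alpha I_\alpha(x_0)=0\quad(\alpha\in R,\ \lambda_\alpha=0)$$
force $\mu=0$.

For a subspace $H\subset Y$, let $\operatorname{ind}_HJ''_\lambda$ be the supremum of the dimensions of the subspaces of $H$ on which $J''_\lambda$ is negative definite. We quote two results for comparison. Neither is used in our proofs.

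**Theorem 2.1** (Becerril–Rosenblueth [1]) *Let $x_0$ solve (P), and let $\lambda$ be a multiplier with $\lambda_0=1$. If $x_0$ is normal relative to $S_1(\lambda)$, then $J''_\lambda(y,y)\ge0$ for all $y\in C$.*

**Theorem 2.2** (Arutyunov [10, 11]) *If $x_0$ solves (P), then some multiplier satisfies $\operatorname{ind}_{\mathcal R_{S_0}}J''_\lambda\le m-\rho$, and hence $\operatorname{ind}_YJ''_\lambda\le m$.*

In Theorem 2.1 the cone $C$ contains $\mathcal R_{S_0}$, so that
$$\operatorname{ind}_YJ''_\lambda\le\rho.\tag{1}$$
This is a condition of Jacobi type. If $n=1$ and $(F_\lambda)_{\dot x\dot x}(\tilde x_0(t))$ has a positive lower bound, it says that the Jacobi equation of $F_\lambda$ has at most $\rho$ points conjugate to $t_0$ in $(t_0,t_1)$. Our question is whether some multiplier satisfies (1) when normality is dropped.

### 2.2 The Index of a Scalar Arc

The next definition treats weak and strong minima together.

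**Definition 2.1** Let $\theta\in(0,\infty]$ be larger than $|\dot x_0(\tau+)-\dot x_0(\tau-)|$ at every corner $\tau$ of $x_0$. We call $x_0$ a *$\theta$-local solution* if, for some $\delta>0$, we have $I(x_0)\le I(x)$ for all $x\in S$ with $\sup|x-x_0|<\delta$ and $\sup|\dot x-\dot x_0|<\theta$.

Solutions of (P) and strong local minima are $\infty$-local solutions. A weak local minimum without corners is a $\theta$-local solution for small $\theta$.

Let $T^\circ$ be the set of points of $(t_0,t_1)$ that are not corners of $x_0$. The Weierstrass condition is

iii. $F_\lambda(t,x_0(t),\dot x_0(t)+v)-F_\lambda(\tilde x_0(t))-(F_\lambda)_{\dot x}(\tilde x_0(t))v\ge0$ for $t\in T^\circ$ and $|v|<\theta$.

Let $\Lambda$ be the closed convex cone of all $\lambda$ satisfying (i)–(iii), and put $d=\dim\operatorname{span}\Lambda-1$. Conditions (i) and (ii) give $d\le m-\rho$.

**Theorem 2.3** *Let $n=1$ and let $x_0$ be a $\theta$-local solution of (P). Let $H$ be a subspace of finite codimension $k$ in $Y$ with $H\subset C\cup(-C)$. Then there is a nonzero $\lambda\in\Lambda$ such that*
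$$\operatorname{ind}_YJ''_\lambda\le k\qquad\text{and}\qquad\operatorname{ind}_HJ''_\lambda\le d.$$

The choice $H=\mathcal R_{S_0}$ is always allowed, and it answers our question.

**Corollary 2.1** *Let $n=1$ and let $x_0$ be a $\theta$-local solution of (P). Then some multiplier satisfies the Weierstrass condition (iii) together with*
$$\operatorname{ind}_YJ''_\lambda\le\rho,\qquad \operatorname{ind}_{\mathcal R_{S_0}}J''_\lambda\le\min\{\rho,\ m-\rho\}.$$
*If $x_0$ is weakly normal, we may take $\lambda_0=1$.*

For $n=1$, Theorem 2.3 therefore contains Theorem 2.2. It also contains Theorem 2.1. Indeed, if $x_0$ is normal relative to $S_1(\lambda)$ and $\mu\in\Lambda$, then the definition of normality gives $\mu-\mu_0\lambda=0$, so $d=0$. Given $y\in C$, it remains to take $H=\mathcal R_{S_0}+\mathbb Ry$.

The next result, proved in Section 4, marks the limits of Corollary 2.1.

**Theorem 2.4** *For every integer $k\ge1$ there are problems (P) with smooth integrands and a weakly normal solution $x_0$ of each of the following kinds.*

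a. *$n=1$, $\rho=k$, and every multiplier has $\operatorname{ind}_{\mathcal R_{S_0}}J''_\lambda\ge k$.*

b. *$n\ge2$ is arbitrary, $\rho=1$, $m=12k+6$, and every multiplier has $\operatorname{ind}_YJ''_\lambda\ge k$.*

The proof of Theorem 2.3 sets two continuous choices against each other. Optimality lets us choose, for each direction in a finite-dimensional subspace of $H$, a multiplier whose second variation is almost nonnegative in that direction. Sturm–Liouville theory lets us choose, for each multiplier of large index, a frame of negative directions. The Borsuk–Ulam theorem shows that the second choice cannot be available for all multipliers.

## 3 Directions, Multipliers and Eigenfunctions

Throughout this section, $n=1$ and $x_0$ is a $\theta$-local solution. Let $\mathcal A=\{0\}\cup I_a\cup Q$, $I_0=I-I(x_0)$ and $L_0=L$. Put
$$\Phi=(I_\gamma)_{\gamma\in\mathcal A},\qquad \mathbf L=(L_\gamma)_{\gamma\in\mathcal A},\qquad Y_0=\{y\in Y:\Phi'(y)=0\},$$
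$$K=\{w\in\mathbb R^{\mathcal A}:\ w_\gamma\le0\ (\gamma\in\{0\}\cup I_a),\ w_\beta=0\ (\beta\in Q)\}.$$
Then $\Phi(x_0)=0$ and $C=\{y\in Y:\Phi'(y)\in K\}$.

Let $D$ be the convex cone generated by $\Phi'(Y)$, by $-K$, and by the vectors
$$\mathbf E(t,v)=\mathbf L(t,x_0(t),\dot x_0(t)+v)-\mathbf L(\tilde x_0(t))-\mathbf L_{\dot x}(\tilde x_0(t))v\qquad(t\in T^\circ,\ |v|<\theta).$$
Dropping the inactive components, which vanish, we regard $\Lambda$ as a subset of $\mathbb R^{\mathcal A}$. Then
$$\Lambda=\{\lambda:\lambda\cdot w\ge0\ (w\in D)\},\qquad \overline D=\{w:\lambda\cdot w\ge0\ (\lambda\in\Lambda)\}.\tag{2}$$
Let $M$ be the compact set of unit vectors of $\Lambda$, and let
$$W=\Lambda\cap(-\Lambda)=(\operatorname{span}D)^\perp.$$
We write $\operatorname{ri}D$ for the relative interior of $D$. It is nonempty and invariant under positive scaling, and $\overline D+\operatorname{ri}D\subset\operatorname{ri}D$ (see [19, §6]).

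**Definition 3.1** A variation $y\in Y$ is *nonsingular* if, for each nonzero $\mu\in W$, there is $h\in Y_0$ with $J''_\mu(y,h)\ne0$. Equivalently, $\Phi''(y,Y_0)+\operatorname{span}D=\mathbb R^{\mathcal A}$.

**Lemma 3.1** *If $y\in C\cup(-C)$ is nonsingular, then $-\Phi''(y,y)\notin\operatorname{ri}D$.*

*Proof* We may assume that $y\in C$. Suppose that $w^*=-\frac12\Phi''(y,y)$ lies in $\operatorname{ri}D$. We shall construct admissible arcs that contradict the optimality of $x_0$.

Choose a simplex with vertices in $D$ that is a neighborhood of $w^*$ in $\operatorname{span}D$. Its vertices can be written using finitely many vectors $\mathbf E_i=\mathbf E(\tau_i,v_i)$. Barycentric coordinates then give, for $b\in\operatorname{span}D$ near $0$, a representation
$$w^*+b=\Phi'(z)+\sum_i\omega_i\mathbf E_i-w,\qquad z\in Y,\quad\omega_i\ge0,\quad w\in K,$$
in which $z$, $\omega_i$ and $w$ are affine functions of $b$.

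Since $y$ is nonsingular, there are linear maps $u\mapsto h\in Y_0$ and $u\mapsto b\in\operatorname{span}D$ such that $u=\Phi''(y,h)+b$ for all $u\in\mathbb R^{\mathcal A}$. Regarding $h,z,\omega_i,w$ as functions of $u$, we obtain
$$\tfrac12\Phi''(y+h,y+h)+\Phi'(z)+\sum_i\omega_i\mathbf E_i=w+u+\tfrac12\Phi''(h,h).\tag{3}$$
Fix $\sigma>0$ so small that, for $|u|\le\sigma$, this representation is valid and $|\frac12\Phi''(h,h)|\le\sigma/3$. All estimates below are uniform for $|u|\le\sigma$ as $s\to0+$.

For small $s$, the intervals
$$\Delta_i=\Big[\tau_i+s^2\sum_{j<i}\omega_j,\ \ \tau_i+s^2\sum_{j\le i}\omega_j\Big]$$
lie in $T^\circ$ and do not overlap. Let $\Theta:\Phi'(Y)\to Y$ be a linear right inverse of $\Phi'$, and define
$$\zeta(t)=\sum_iv_i\,\big|\Delta_i\cap[t_0,t]\big|,\qquad \hat\zeta(t)=\zeta(t)-\frac{t-t_0}{t_1-t_0}\,\zeta(t_1),\qquad \eta=\hat\zeta-\Theta\Phi'(\hat\zeta).$$
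Then $\eta\in Y_0$. Since $\Phi'(\hat\zeta)=O(s^2)$, we have $\eta=O(s^2)$ on $T$. Moreover, $\dot\eta=v_i+O(s^2)$ on $\Delta_i$, and $\dot\eta=O(s^2)$ elsewhere.

Put $\xi=s(y+h)+s^2z+\eta$ and $x_{s,u}=x_0+\xi$, so that $\Phi'(\xi)=s\Phi'(y)+s^2\Phi'(z)$. The difference $\Phi(x_{s,u})-\Phi'(\xi)$ is the integral of
$$\mathbf L(\tilde x_{s,u})-\mathbf L(\tilde x_0)-\mathbf L_x(\tilde x_0)\xi-\mathbf L_{\dot x}(\tilde x_0)\dot\xi.$$
On $\Delta_i$ this integrand equals $\mathbf E_i+o(1)$. By Taylor's formula, its integral over the rest of $T$ is $\frac12s^2\Phi''(y+h,y+h)+o(s^2)$. Hence (3) gives, for small $s$,
$$\Phi(x_{s,u})=s\Phi'(y)+s^2\{w+u+e_s(u)\},\qquad |e_s(u)|\le2\sigma/3.$$
By dominated convergence, $e_s$ is continuous in $u$.

Let $\mathbf e_0$ be the coordinate vector with index $0$. By Brouwer's theorem, the map $u\mapsto-\frac\sigma3\mathbf e_0-e_s(u)$ has a fixed point in the ball $|u|\le\sigma$. At that point,
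$$\Phi(x_{s,u})\in K-\tfrac13s^2\sigma\,\mathbf e_0.$$
Thus $x_{s,u}$ satisfies the active constraints and $I(x_{s,u})<I(x_0)$. For small $s$ it also satisfies the inactive constraints, because $I_\alpha(x_{s,u})\to I_\alpha(x_0)$. Finally, it lies in the neighborhood of Definition 2.1, because $|v_i|<\theta$ for each $i$. This is a contradiction. □

In particular, $M\neq\emptyset$. Otherwise $D=\mathbb R^{\mathcal A}$ by (2), and $y=0$ would contradict the lemma.

We next show that nonsingular variations are abundant. The first step uses the fact that second variations are integrals.

**Lemma 3.2** *Let $\mu\in W$. If $J''_\mu$ does not vanish identically on $Y\times Y$, then its restriction to $Y_0\times Y_0$ has infinite rank.*

*Proof* Put $f=F_\mu$. Both $\mu$ and $-\mu$ satisfy (iii). Hence, for $t\in T^\circ$, the function $f(t,x_0(t),\cdot)$ is affine on $(\dot x_0(t)-\theta,\dot x_0(t)+\theta)$. Therefore
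$$J''_\mu(y,z)=\int_T\{a\,yz+b\,(y\dot z+\dot yz)\}\,dt,\qquad a=f_{xx}(\tilde x_0),\quad b=f_{x\dot x}(\tilde x_0).$$

We claim that $b$ has no jumps. Let $\tau$ be a corner, let $u_\pm=\dot x_0(\tau\pm)$, and consider the $C^1$ function
$$\varphi(t,x)=f_{\dot x}(t,x,u_+)-f_{\dot x}(t,x,u_-).$$
Since $|u_+-u_-|<\theta$, we have $\varphi(t,x_0(t))=0$ for $t$ near $\tau$. Taking one-sided derivatives gives $\varphi_t+\varphi_xu_\pm=0$ at $(\tau,x_0(\tau))$. Hence $b(\tau+)-b(\tau-)=\varphi_x(\tau,x_0(\tau))=0$, as claimed.

The function $\chi(t)=b(t)-\int_{t_0}^ta$ is therefore continuous, and integration by parts gives
$$J''_\mu(y,z)=\int_T\chi\,\frac{d}{dt}(yz)\,dt.$$
By hypothesis, $\chi$ is not constant. By the intermediate value theorem, for every $l$ there are $l$ disjoint open intervals on each of which $\chi$ is not constant.

In the $i$-th interval, the du Bois-Reymond lemma provides a compactly supported $C^1$ function $y_i$ with $\int\chi\dot y_i\,dt\ne0$. Choose a $C^1$ function $z_i$ with support in the same interval and equal to $1$ on the support of $y_i$. The $l\times l$ matrix $(J''_\mu(y_i,z_j))$ is diagonal and invertible. Thus $J''_\mu$ has infinite rank, and so does its restriction to $Y_0$, which has finite codimension. □

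**Lemma 3.3** *Suppose that $J''_\mu\ne0$ for every nonzero $\mu\in W$, and let $V\subset Y$ be a finite-dimensional subspace. Then there is a linear map $U:V\to Y_0$ such that $v+sUv$ is nonsingular whenever $s\ne0$ and $0\ne v\in V$.*

*Proof* Let $Y_0^*$ be the algebraic dual of $Y_0$. For $\mu\in W$ and $y\in Y$, let $\mathcal B(\mu,y)\in Y_0^*$ be the restriction of $J''_\mu(y,\cdot)$. We claim that, for each finite-dimensional subspace $\mathcal N\subset Y_0^*$, there is $u\in Y_0$ such that
$$\mathcal B(\mu,u)\notin\mathcal N\qquad(0\ne\mu\in W).\tag{4}$$

Let $\beta_u:W\to Y_0^*/\mathcal N$ be the linear map induced by $\mathcal B(\cdot,u)$, and choose $u\in Y_0$ for which $\beta_u$ has the largest rank. Suppose that $\beta_u\mu=0$ with $\mu\neq0$. By Lemma 3.2, some $u'\in Y_0$ has $\beta_{u'}\mu$ outside the range of $\beta_u$. Let $\beta_u\mu_1,\dots,\beta_u\mu_l$ be a basis of that range. For small $s\ne0$, the vectors
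$$\beta_{u+su'}\mu_1,\ \dots,\ \beta_{u+su'}\mu_l,\qquad s^{-1}\beta_{u+su'}\mu=\beta_{u'}\mu$$
are linearly independent. This contradicts the choice of $u$ and proves (4).

Now let $v_1,\dots,v_p$ be a basis of $V$. Choose $u_1,\dots,u_p\in Y_0$ successively, so that $u_j$ satisfies (4) with $\mathcal N$ equal to
$$\mathcal N_j=\operatorname{span}\big\{\mathcal B(\mu,y):\ \mu\in W,\ y\in V+\operatorname{span}\{u_1,\dots,u_{j-1}\}\big\},$$
and set $Uv_j=u_j$. Let $v=\sum c_iv_i\neq0$, and let $c_j$ be its last nonzero coordinate. For $s\neq0$ and $0\ne\mu\in W$,
$$\mathcal B(\mu,v+sUv)\equiv sc_j\,\mathcal B(\mu,u_j)\not\equiv0\pmod{\mathcal N_j}.$$
Hence $v+sUv$ is nonsingular. □

We can now make the first continuous choice.

**Proposition 3.1** *Let $V\subset C\cup(-C)$ be a finite-dimensional subspace with an inner product, let $\Sigma$ be its unit sphere, and let $\epsilon>0$. Then there is a continuous map $v\mapsto\lambda(v)$ from $\Sigma$ to $M$ such that*
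$$\lambda(-v)=\lambda(v),\qquad J''_{\lambda(v)}(v,v)>-\epsilon\qquad(v\in\Sigma).$$

*Proof* If $J''_\mu=0$ for some unit vector $\mu\in W$, take $\lambda(v)\equiv\mu$. Otherwise let $U$ be given by Lemma 3.3, fix $e\in\operatorname{ri}D$, and put
$$G(v)=\Phi''(v+sUv,\,v+sUv)+se.$$
Here $s>0$ is chosen so small that $|G(v)-\Phi''(v,v)|<\epsilon$ on $\Sigma$. For $v\in\Sigma$, the variation $y=v+sUv$ is nonsingular and belongs to $C\cup(-C)$.

Let $\Pi$ be the metric projection onto $\Lambda$. If $\Pi G(v)=0$, then $-G(v)\in\overline D$ by (2). This would give $-\Phi''(y,y)=-G(v)+se\in\operatorname{ri}D$, contrary to Lemma 3.1. Hence
$$\lambda(v)=\Pi G(v)/|\Pi G(v)|$$
is well defined, continuous and even. Since $\lambda(v)\cdot G(v)=|\Pi G(v)|>0$, the required inequality follows. □

When $W\neq\{0\}$, the inequality alone says nothing, because one of $\pm\mu\in W\cap M$ always satisfies it. The information lies in the continuity and evenness of the choice.

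The second choice is where $n=1$ is essential.

**Lemma 3.4** *Let $M_1\subset M$ be compact, and suppose that $\operatorname{ind}_YJ''_\lambda\ge l$ for all $\lambda\in M_1$. Then there are a finite-dimensional subspace $Z\subset Y$ and linear maps $N_\lambda:\mathbb R^l\to Z$, continuous in $\lambda\in M_1$, such that*
$$J''_\lambda(N_\lambda c,N_\lambda c)<0\qquad(\lambda\in M_1,\ c\neq0).\tag{5}$$

*Proof* Write
$$J''_\lambda(y,y)=\int_T\{a_\lambda y^2+2b_\lambda y\dot y+g_\lambda\dot y^2\}\,dt.$$
The coefficients are linear in $\lambda$ and piecewise continuous in $t$, and (iii) implies $g_\lambda\ge0$.

Negative definiteness on a fixed finite-dimensional space is an open condition. By compactness, there is therefore $\epsilon>0$ such that
$$G_\lambda(y)=J''_\lambda(y,y)+\epsilon\int_T\dot y^2\,dt$$
has index at least $l$ for every $\lambda\in M_1$. This is a regular Sturm–Liouville form on $H^1_0(T)$. Its first $l$ eigenvalues $\nu_1(\lambda),\dots,\nu_l(\lambda)$ relative to the $L^2$ norm are negative.

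After adding a fixed multiple of $\int y^2$, the forms $G_\lambda$ are uniformly equivalent to $\int\dot y^2$. Also, $|G_\lambda(y)-G_{\lambda'}(y)|\le\text{const}\,|\lambda-\lambda'|\int\dot y^2$. The minimax principle then shows that each $\nu_j$ is continuous in $\lambda$.

An eigenfunction with eigenvalue $\nu$ satisfies the linear system
$$\dot y=\frac{\psi-b_\lambda y}{g_\lambda+\epsilon},\qquad \dot\psi=(a_\lambda-\nu)y+b_\lambda\dot y,\qquad y(t_0)=0.$$
It therefore belongs to $Y$ and is determined by the single number $\psi(t_0)$. Thus every eigenvalue is simple.

Let $y_j(\lambda)$ be the eigenfunction for $\nu_j(\lambda)$ with $\psi(t_0)=1$. By continuous dependence of solutions on parameters, $\lambda\mapsto y_j(\lambda)$ is continuous into $Y$. By orthogonality,
$$G_\lambda\Big(\sum_jc_jy_j(\lambda)\Big)=\sum_j\nu_j(\lambda)\,c_j^2\int_Ty_j(\lambda)^2\,dt<0\qquad(c\ne0).$$
So the maps $c\mapsto\sum c_jy_j(\lambda)$ satisfy (5).

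Finally, use a finite partition of unity on $M_1$ to approximate each $y_j(\cdot)$ uniformly by a continuous map with values in a finite-dimensional subspace. For a close enough approximation, (5) persists on the compact set $M_1\times\{|c|=1\}$, and hence for all $c\ne0$. □

We use two standard facts in the last step. The Borsuk–Ulam theorem states that every continuous odd map from the unit sphere of $\mathbb R^p$ to $\mathbb R^{p-1}$ has a zero [20]. Semialgebraic maps do not increase dimension, and the dimension of the domain is at most that of the image plus the largest dimension of a fiber [21].

*Proof of Theorem 2.3* Suppose that the theorem is false. Then every $\lambda\in M$ satisfies $\operatorname{ind}_YJ''_\lambda\ge k+1$ or $\operatorname{ind}_HJ''_\lambda\ge d+1$. Both conditions are open in $\lambda$. Hence $M=M_1\cup M_2$, where $M_1$ and $M_2$ are compact, possibly empty, and the first condition holds on $M_1$ and the second on $M_2$.

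*Step 1: reduction to finite dimensions.* Apply Lemma 3.4 with $l=k+1$. Enlarge $Z$, keeping it finite-dimensional, so that $Z+H=Y$ and
$$\operatorname{ind}_{Z\cap H}J''_\lambda\ge d+1\qquad(\lambda\in M_2).$$
This is possible because $M_2$ is compact.

Choose an injective linear map $\Gamma:\mathbb R^{k+1}\to Y$ whose range meets $Z$ only at $0$. Take it so small that (5) holds with $N_\lambda+\Gamma$ in place of $N_\lambda$. Put
$$V=H\cap(Z\oplus\Gamma\mathbb R^{k+1}),\qquad p=\dim V.$$
Since $Z+H=Y$, we have $p=\dim Z+(k+1)-k$, that is, $\dim Z=p-1$.

For $\lambda\in M_1$, define $A_\lambda:V\to Z$ by
$$A_\lambda(z+\Gamma c)=z-N_\lambda c.$$
A nonzero $v\in\ker A_\lambda$ has the form $(N_\lambda+\Gamma)c$ with $c\neq0$, so $J''_\lambda(v,v)<0$.

Fix an inner product on $V$, with unit sphere $\Sigma$. For every $\lambda\in\mathbb R^{\mathcal A}$, let $B_\lambda$ be the symmetric operator that represents $J''_\lambda$ on $V$. By compactness, there is $\epsilon>0$ with the following two properties.

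a. $A_\lambda v\ne0$ on the compact set $\mathcal Z_1=\{(\lambda,v)\in M_1\times\Sigma:\ J''_\lambda(v,v)\ge-\epsilon\}$.

b. For $\lambda\in M_2$, the operator $B_\lambda$ has at least $d+1$ eigenvalues less than $-\epsilon$, counted with multiplicity.

Let $P_\lambda\subset V$ be the sum of the eigenspaces of $B_\lambda$ whose eigenvalues are at least $-\epsilon$.

*Step 2: a continuous family of linear maps $V\to Z$ that are injective on $P_\lambda$ for all $\lambda\in M$.* Property (a) survives uniformly small changes of $A_\lambda$. By the Weierstrass approximation theorem, we may therefore replace $A_\lambda$ by a polynomial function of $\lambda\in\mathbb R^{\mathcal A}$ that satisfies (a). If $M_1=\emptyset$, we take $A_\lambda=0$.

The set
$$\mathcal Z_2=\{(\lambda,v):\ \lambda\in\operatorname{span}\Lambda,\ |\lambda|=1,\ \dim P_\lambda\le p-d-1,\ v\in P_\lambda\cap\Sigma\}$$
is semialgebraic, of dimension at most $d+(p-d-2)=p-2$. For each $(\lambda,v)\in\mathcal Z_2$, the linear maps $A':V\to Z$ with $(A_\lambda+A')v=0$ form an affine subspace of codimension $p-1$. The union of these subspaces is thus a semialgebraic set of positive codimension.

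Choose $A'$ outside this union, and so small that $\hat A_\lambda=A_\lambda+A'$ still satisfies (a). Then $\hat A_\lambda$ is injective on $P_\lambda$. For $\lambda\in M_1$ this follows from (a). For $\lambda\in M_2$ it follows from (b) and the choice of $A'$.

*Step 3: the contradiction.* Let $\lambda(v)$ be given by Proposition 3.1 for this $V$ and $\epsilon$. Write $B_+$ for the positive part of a symmetric operator $B$; it depends continuously on $B$. Define
$$\Psi(v)=\hat A_{\lambda(v)}\,\big(B_{\lambda(v)}+\epsilon\,\mathrm{Id}\big)_+\,v\qquad(v\in\Sigma).$$
The map $\Psi:\Sigma\to Z$ is continuous and odd.

Since $\langle(B_{\lambda(v)}+\epsilon\,\mathrm{Id})v,v\rangle>0$, the vector $(B_{\lambda(v)}+\epsilon\,\mathrm{Id})_+v$ is nonzero. It lies in $P_{\lambda(v)}$, so $\Psi(v)\ne0$ by Step 2. As $\dim V=p$ and $\dim Z=p-1$, this contradicts the Borsuk–Ulam theorem. □

## 4 Examples and an Application

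The two examples below prove Theorem 2.4. In both, $T=[0,\pi]$, the endpoints are zero and $x_0=0$. As in the finite-dimensional counterexamples (see [9]), we use finitely many quadratic forms whose maximum is nonnegative on the relevant subspace, although none of their convex combinations is. The $L^2$ norm is denoted by $\|\cdot\|_2$.

**Example 4.1** Let $n=1$, $k\ge1$ and $\kappa=(k+1)^2$, and put
$$G(y,z)=\int_0^\pi(\dot y\dot z-\kappa yz)\,dt.$$
Let $m_j=2^j(k+1)$ for $0\le j\le k$. Define $v_0(t)=\sin m_0t$ and
$$v_j(t)=a_j\sin jt+\sin m_jt,\qquad a_j=\Big(\frac{m_j^2-\kappa}{\kappa-j^2}\Big)^{1/2}\qquad(1\le j\le k).$$
Then $G(v_i,v_j)=0$ for all $i,j$. The functionals $\ell_j=G(v_j,\cdot)$, $1\le j\le k$, are linearly independent. Let $H$ be their common kernel in $Y$.

If $y_j$ denotes the $j$-th sine coefficient of $y$, then
$$\ell_j(y)=\tfrac\pi2\,a_j(\kappa-j^2)(a_jy_{m_j}-y_j).$$
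Hence $H$ consists of the sums $y=v(c)+z$, where $v(c)=\sum_0^kc_jv_j$ and $z\in Y$ contains none of the frequencies $1,\dots,k,m_0,\dots,m_k$. For such $y$,
$$G(y,y)=G(z,z)\ge\delta\|\dot z\|_2^2,\qquad\delta=1-\kappa/(k+2)^2>0.$$

The products $v_iv_j$ $(i\le j)$ are trigonometric polynomials of distinct degrees $m_i+m_j$, so they are linearly independent. Every quadratic form in $c\in\mathbb R^{k+1}$ can therefore be written as $\int_0^\pi f\,v(c)^2\,dt$ for some trigonometric polynomial $f$.

Choose finitely many unit vectors $w_i\in\mathbb R^{k+1}$ such that $\max_i\langle w_i,c\rangle^2\ge\frac34|c|^2$ for all $c$. Choose trigonometric polynomials $f_i$ with
$$\int_0^\pi f_i\,v(c)^2\,dt=\langle w_i,c\rangle^2-\tfrac23|c|^2,$$
and put $G_i(y)=G(y,y)+\epsilon\int_0^\pi f_iy^2\,dt$. There is a constant $C_0$, independent of $\epsilon$, such that for $y=v(c)+z\in H$,
$$\max_iG_i(y)\ge\delta\|\dot z\|_2^2+\epsilon\Big(\tfrac1{12}|c|^2-C_0|c|\,\|\dot z\|_2-C_0\|\dot z\|_2^2\Big).$$
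Fix $\epsilon>0$ so small that the right side is at least $\delta_1\|\dot y\|_2^2$ for some $\delta_1>0$.

Split an arbitrary $x\in Y$ along $H$ and a fixed $k$-dimensional complement. Completing the square in the cross terms gives a constant $C_1>0$ such that
$$\max_iG_i(x)\ge-C_1\sum_{j=1}^k\ell_j(x)^2\qquad(x\in Y).\tag{6}$$

Consider the problem of minimizing $\ell_1(x)$ subject to
$$G_i(x)-\ell_1(x)\le0\ \text{ for all }i,\qquad-\ell_1(x)-\frac1{2C_1}\le0,\qquad\ell_j(x)=0\quad(2\le j\le k).$$
For admissible $x$, inequality (6) gives $\ell_1(x)(1+C_1\ell_1(x))\ge0$, and the second factor is at least $\frac12$. Thus $x_0=0$ is a solution. It is weakly normal, $\rho=k$, and $\mathcal R_{S_0}=H$.

For every multiplier, $J''_\lambda$ is a positive multiple of a convex combination $\sum\mu_iG_i$, and
$$\sum_i\mu_iG_i(v(c))=\epsilon\Big(\sum_i\mu_i\langle w_i,c\rangle^2-\tfrac23|c|^2\Big).$$
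The matrix $\sum\mu_iw_iw_i^{\mathsf T}$ is positive semidefinite with trace $1$, so at most one of its $k+1$ eigenvalues is $\ge\frac23$. Hence $\operatorname{ind}_HJ''_\lambda\ge k$, which proves Theorem 2.4(a). In particular, weak normality cannot replace normality relative to $S_1$ in Theorem 2.1, even when $n=1$.

**Example 4.2** Let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$, so that $y^2$ denotes the complex square. Given $k\geq1$, put $p=4k+1$ and $\kappa=p^2/16$, so that $\kappa>k^2$. Let $\phi_0,\dots,\phi_p$ be a smooth partition of unity on $T$, with $\phi_j$ nonzero and supported in
$$\Delta_j=\big[(j-1)\pi/p,\ (j+1)\pi/p\big]\cap T.$$

For $y\in Y$, put $c_j=\int\phi_jy\big/\int\phi_j$. Then
$$\int\phi_jy^2=c_j^2\int\phi_j+\int\phi_j(y-c_j)^2,\qquad \int\phi_j|y|^2=|c_j|^2\int\phi_j+\int\phi_j|y-c_j|^2.$$
The constant $c_j$ minimizes $\int\phi_j|y-c|^2$ over $c\in\mathbb C$. Comparing it with the mean of $y$ on $\Delta_j$ and using Wirtinger's inequality, we get
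$$\int\phi_j|y|^2\le\Big|\int\phi_jy^2\Big|+2\int\phi_j|y-c_j|^2\le\Big|\int\phi_jy^2\Big|+\frac8{p^2}\int_{\Delta_j}|\dot y|^2.$$
Almost every point of $T$ lies in exactly two of the $\Delta_j$. Summing over $j$ therefore gives
$$G(y):=\int_0^\pi(|\dot y|^2-\kappa|y|^2)\,dt\ \ge\ -\kappa\sum_{j=0}^p\Big|\int\phi_jy^2\Big|.$$

Every $\zeta\in\mathbb C$ satisfies $|\zeta|\le2\max_{\omega^3=1}\operatorname{Re}(\omega\zeta)$. Hence the $3(p+1)=12k+6$ forms
$$G_{j\omega}(y)=G(y)+2\kappa(p+1)\operatorname{Re}\Big(\omega\int_0^\pi\phi_jy^2\,dt\Big)\qquad(0\le j\le p,\ \omega^3=1)$$
have a nonnegative maximum on $Y$. It follows that $x_0=0$ minimizes $\ell(x)=\int_0^\pi\operatorname{Re}x\,dt$ subject to $G_{j\omega}(x)-\ell(x)\le0$ for all $j$ and $\omega$. This solution is weakly normal, and $\rho=1$.

For every multiplier, $J''_\lambda$ is a positive multiple of $G+B$, where $B$ is a quadratic form with $B(iy)=-B(y)$. Consider the complex span of $\sin t,\dots,\sin kt$, which has real dimension $2k$. On this space $G$ is negative definite. The form $B$ has equally many positive and negative squares there, so $B\le0$ on a subspace of dimension at least $k$. Thus $\operatorname{ind}_YJ''_\lambda\ge k$.

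For $n>2$, add to $G$ the integrals of the squared derivatives of the remaining coordinates. This proves Theorem 2.4(b). It also shows that, for $n\ge2$, the linear growth in $m$ in Theorem 2.2 is of the correct order even when $\rho=1$.

We end with an application to quadratic integrals. Yuan's lemma [22] says that two quadratic forms with a nonnegative maximum have a nonnegative convex combination. For scalar integrals there is an analogue with any number of forms and with linear side conditions.

**Corollary 4.1** *Let $n=1$, and let*
$$G_i(y)=\int_T(a_iy^2+2b_iy\dot y+g_i\dot y^2)\,dt\quad(1\le i\le l),\qquad \ell_j(y)=\int_Tf_jy\,dt\quad(1\le j\le k)$$
*have $C^2$ coefficients. Suppose that $\max_iG_i(y)\ge0$ for every $y\in Y$ with $\ell_1(y)=\dots=\ell_k(y)=0$. Then some convex combination of the $G_i$ has index at most $k$ on $Y$.*

*Proof* We may assume that the $\ell_j$ are linearly independent. For $\epsilon>0$, put $G_i^\epsilon(y)=G_i(y)+\epsilon\int_Ty^2\,dt$. Minimize $G_1^\epsilon$ on $Y$ subject to $G^\epsilon_i\le0$ $(i\ge2)$ and $\ell_j=0$ $(1\le j\le k)$. A nonzero admissible arc has $G_i<0$ for all $i\ge2$, and hence $G_1\ge0$. So $x_0=0$ is a solution, and $\rho=k$.

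By (ii), the components of a multiplier that correspond to the $\ell_j$ vanish. Corollary 2.1 therefore gives a convex combination of the $G_i^\epsilon$ with index at most $k$. Let $\epsilon\to0$ along a sequence for which the weights converge. The limiting form has index at most $k$, because negative definiteness on a fixed $(k+1)$-dimensional space is an open condition. □

The case $k=0$ is a form of the hidden convexity that comes from a simple lowest eigenvalue, in the spirit of [15, 16], and we claim no novelty for it. For $k\ge1$, Example 4.1 shows that this convexity can fail on the constrained subspace, while the index bound survives.

## 5 Conclusions

For fixed endpoint isoperimetric problems with one unknown function, the two classical second-order statements depend on normality in different ways. Nonnegativity on the critical cone with a single multiplier can fail at a weakly normal solution. The bound of the Morse index by the rank of the constraints holds for some multiplier at every solution, together with the Weierstrass condition. With two or more unknown functions this bound fails as well, and the least index can grow linearly with the number of constraints.

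Two questions remain open. We do not know the best constant in that linear growth for a fixed $n\ge2$. We also do not know whether Theorem 2.3 holds at every weak local minimum with corners, since the proof of Lemma 3.2 requires $\theta$ to exceed the jumps of $\dot x_0$.
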